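# A Short Proof of the Approximation Guarantee for Budgeted Sequence Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Budgeted sequence submodular maximization (BSSM) asks for a sequence of items of bounded total cost that maximizes a monotone submodular function of the edges it induces in a directed graph. Chen, Feng, Cao, Zeng and Hou showed that, on acyclic graphs, their greedy algorithm GBM has approximation ratio $\frac{1-e^{-1}}{(4k+2)(4k)^k}$, where $k$ is the budget divided by the smallest cost, rounded down. We prove this theorem, with the larger ratio $1/k^2$, by one counting inequality and without analyzing the greedy loop. The same inequality yields their approximation guarantees for the anytime algorithms POBM and POSEQSEL. A separate short argument shows that the worst-case ratio of GBM lies between $1/(k+6)$ and $1/(k-1)$ for $k\ge 2$.

## 1 Introduction

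Submodular functions model diminishing returns in selection problems. In some of these problems the order of the selected items also matters. A student, for example, gains more from a machine learning course after a linear algebra course than before it. Tschiatschek et al. [2017] represent such preferences by directed edges and evaluate a sequence by a submodular function of the edges that it respects.

Courses also differ in length, and a student has limited time. Chen et al. [2022] therefore added item costs and a budget $\Delta$, obtaining the BSSM problem. Let $c_{min}$ be the smallest cost and $k=\lfloor \Delta/c_{min}\rfloor$. Their main theorem (Theorem 2 of their paper) states that, on acyclic graphs, the greedy algorithm GBM has approximation ratio

$$\alpha_k=\frac{1}{4k+2}\Big(\frac{1}{4k}\Big)^{k}(1-e^{-1}).$$

Their Theorems 3 and 5 carry this ratio over to two algorithms based on Pareto optimization.

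The utility is not submodular on items, which makes the greedy loop awkward to analyze. The original proof, the only one we know of, uses three lemmas. The first estimates the gain of one greedy step through an auxiliary function on item pairs. The second accumulates these gains by induction. The third bounds the step that exceeds the budget.

We observe that none of this is needed. GBM compares its greedy sequence with the best affordable single edge. An optimal sequence induces at most $k^2$ edges, each of them is affordable, and the utility is subadditive on edges. The best single edge therefore attains a $1/k^2$ fraction of the optimum, and $1/k^2>\alpha_k$.

This paper makes three contributions. First, we prove the main theorem of Chen et al. by this argument, with the same algorithm and hypotheses (Theorem 1). Second, we determine the worst-case ratio of GBM asymptotically (Theorem 2); no other result depends on this. Third, we derive the guarantees for POBM and POSEQSEL from a single mutation of the empty solution (Theorems 3 and 4). The algorithms are unchanged, so we report no experiments. Complete proofs are in the Appendix.

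## 2 Related Works

**Submodular Optimization.** Nemhauser et al. [1978] analyzed the greedy algorithm under a cardinality constraint. Their inequality bounding the gain of a set by the gains of its elements is our basic tool, and we rederive it in Section 3. Qian et al. [2017] analyzed Pareto optimization under cost constraints. We use two standard observations from that line of work: the archive keeps the empty solution, and it discards a solution only in favor of one that is at least as good.

**Sequence Submodular Maximization.** For unit costs, Tschiatschek et al. [2017] gave a degree-dependent guarantee on acyclic graphs, Mitrovic et al. [2018] treated general graphs and hypergraphs, and Qian et al. [2018; 2021] introduced and analyzed POSEQSEL. Our counting step has two close precedents. Mitrovic et al. settle a boundary case of their Theorem 2.1 by noting that the first greedy edge attains a $1/(d_{in}k)$ fraction of the optimum, where $d_{in}$ is the maximum in-degree. Chen et al. [2022, Lemma 3] bound each edge gained in one greedy step by the best single edge. Our observation is that applying this bound to the optimal sequence itself proves their entire theorem.

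**Submodular Optimization with Non-uniform Costs.** Khuller et al. [1999] analyzed the better of a cost-effective greedy solution and a single element, by examining the first time an optimal element is rejected for lack of budget. Krause and Guestrin [2005] carried this analysis from coverage to monotone submodular functions. The lower bound in Theorem 2 adapts this idea. Its upper bound compares a clique with a matching, a comparison familiar from the dense $k$-subgraph problem [Feige *et al.*, 2001].

## 3 Problem Formulation

We follow the setting of Chen et al. [2022].

**Definition 1. Sequence Utility.** *Let $G=(V,E)$ be a directed graph on $n$ items, with self-cycles allowed, and let $h:2^E\to\mathbb{R}_{\ge0}$ be monotone and submodular. A sequence $s=(s_1,\dots,s_m)$ of distinct items induces the edge set $E(s)=\{(s_i,s_j)\in E: i\le j\}$ and has utility $f(s)=h(E(s))$.*

**Definition 2. BSSM.** *Each item $v$ has a cost $c_v>0$, and $C(\cdot)$ denotes the total cost of a set or sequence of items. Given a budget $\Delta$, find a sequence $s$ that maximizes $f(s)$ subject to $C(s)\le\Delta$.*

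We fix an optimal sequence $s^*$. We assume $k=\lfloor\Delta/c_{min}\rfloor\ge1$, since otherwise only the empty sequence is feasible. For an edge $a$, let $V(a)$ be the set of its one or two endpoints, and let $C(a)=C(V(a))$. The edge is *affordable* if $C(a)\le\Delta$.

We call $G$ a DAG if it has no cycles other than self-cycles. In that case, let $RE(X)$ list an item set $X$ in topological order. This sequence induces the set $E[X]$ of all edges with both endpoints in $X$, so it is a best ordering of $X$. We write

$$F(X)=f(RE(X))=h(E[X]).$$

Let $h(a\mid A)=h(A\cup\{a\})-h(A)$. If the edges of $B$ are added to $A$ one at a time, then by submodularity each edge $a$ contributes at most $h(a\mid A)$. Hence

$$h(B)\le h(A\cup B)\le h(A)+\sum_{a\in B}h(a\mid A). \tag{1}$$

Taking $A=\emptyset$ and using $h(\emptyset)\ge0$ gives subadditivity:

$$h(B)\le\sum_{a\in B}h(\{a\})\qquad\text{for } B\neq\emptyset. \tag{2}$$

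## 4 The GBM Algorithm

Algorithm 1 restates GBM in terms of item sets.

> **Algorithm 1: GBM** [Chen *et al.*, 2022]
>
> 1. Set $S\leftarrow\emptyset$. Call an edge $a$ a *candidate* if $V(a)\not\subseteq S$ and $C(S\cup V(a))\le\Delta$.
> 2. While a candidate exists, choose one that maximizes $\frac{F(S\cup V(a))-F(S)}{C(S\cup V(a))-C(S)}$, and set $S\leftarrow S\cup V(a)$.
> 3. Set $s^1\leftarrow RE(S)$.
> 4. Choose an affordable edge $a$ that maximizes $F(V(a))$, and set $s^2\leftarrow RE(V(a))$. If no edge is affordable, let $s^2$ be empty.
> 5. Return whichever of $s^1$ and $s^2$ has the larger utility.

The following statement contains the main theorem of Chen et al.

**Theorem 1.** *If $G$ is a DAG, then*
$$f(s^2)\ge \frac{1}{k^2}f(s^*)\ge\alpha_k f(s^*).$$
*Consequently, the output of GBM satisfies the same bounds.*

Theorem 1 uses only lines 4 and 5. The next theorem shows that the greedy loop gains a further factor of about $k$ over this bound, and no more.

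**Theorem 2.** *If $G$ is a DAG, then GBM returns a sequence of utility at least $\frac{1}{k+6}f(s^*)$. For every $k\ge2$ and $\varepsilon>0$, there is a DAG instance with unit costs, modular $h$ and $f(s^*)>0$ on which GBM returns utility at most $\frac{1+\varepsilon}{k-1}f(s^*)$.*

For $k=10$, the original ratio $\alpha_k$ is about $1.4\times10^{-18}$. Theorem 1 gives $1/100$, and Theorem 2 places the worst case between $1/16$ and $1/9$.

## 5 The POBM Algorithm

POBM keeps an archive of item sets that trade utility against cost. Let $f_1(X)=F(X)$ if $C(X)<2\Delta$, and $f_1(X)=-\infty$ otherwise. A set $X$ *weakly dominates* $Y$ if $f_1(X)\ge f_1(Y)$ and $C(X)\le C(Y)$. It *dominates* $Y$ if, in addition, one of these inequalities is strict.

> **Algorithm 2: POBM** [Chen *et al.*, 2022]
>
> 1. Set $P\leftarrow\{\emptyset\}$, and repeat lines 2–4 for $T$ iterations.
> 2. Choose $X\in P$ uniformly at random.
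> 3. Form $Y$ from $X$ by flipping the membership of each item independently with probability $1/n$.
> 4. If no member of $P$ dominates $Y$, remove the members that $Y$ weakly dominates and insert $Y$.
> 5. Return $RE(X)$ for a set $X\in P$ that maximizes $F(X)$ subject to $C(X)\le\Delta$.

Let $P_{max}$ be the largest size that the archive can reach. As usual, $\mathbb{E}(T)$ denotes the expected number of iterations until the algorithm holds a solution of the stated quality.

**Theorem 3.** *If $G$ is a DAG, then POBM reaches a feasible sequence of utility at least $f(s^*)/k^2$ with $\mathbb{E}(T)\le en^2P_{max}$.*

Theorem 3 of Chen et al. gives the ratio $\alpha_k$ with $\mathbb{E}(T)\le\lfloor\frac{\Delta}{2c_{min}}\rfloor en^2P_{max}$. Our statement implies theirs for all $k\ge2$ and removes the leading factor. For $k=1$ their factor is zero and has to be replaced by a positive one, because the initial archive may have utility zero while $f(s^*)>0$. Our bound covers this case too.

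Chen et al. also consider POSEQSEL with the two objectives of POBM. This algorithm stores sequences, evaluates them through their item sets, and uses a different mutation in line 3 [Qian *et al.*, 2018; 2021]. It draws $r$ from the Poisson distribution with mean 1 and performs $r$ operations. Each operation is, with equal probability, the insertion of a uniformly random absent item at a random position or the deletion of a random item.

**Theorem 4.** *If $G$ is a DAG, then POSEQSEL reaches a feasible sequence of utility at least $f(s^*)/k^2$ with $\mathbb{E}(T)\le 2\min\{k,2\}\,en^2P_{max}$.*

Since $2k\le\lfloor 2\Delta/c_{min}\rfloor$, this implies Theorem 5 of Chen et al., which gives the ratio $\alpha_k$ with $\mathbb{E}(T)\le\lfloor\frac{2\Delta}{c_{min}}\rfloor en^2P_{max}$.

**Remarks.** The proofs of Theorems 1, 3 and 4 use acyclicity only to ensure that $f(RE(V(a)))\ge h(\{a\})$ for each edge $a$. This holds in any directed graph if $RE$ chooses the better order on sets of two items. With that convention and $F(X)=f(RE(X))$, these three theorems also hold on graphs with cycles.

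## 6 Conclusion

The known approximation ratios of GBM, POBM and POSEQSEL for BSSM all follow from one fact: the best affordable edge is within a factor $k^2$ of the optimum. Taking the greedy loop into account shows that the worst-case ratio of GBM is $(1+o(1))/k$. We have not determined the best ratio that POBM attains in polynomially many iterations.

## 7 Appendix

### 7.1 Proof of Theorem 1

**Proof.** If $E(s^*)=\emptyset$, then $f(s^2)\ge h(\emptyset)=f(s^*)$. Otherwise, $s^*$ has at most $k$ items and so induces at most $k^2$ edges. Each such edge $a$ is affordable, because its endpoints lie in $s^*$. Monotonicity and the choice of $s^2$ then give $h(\{a\})\le F(V(a))\le f(s^2)$. By (2),

$$f(s^*)\le\sum_{a\in E(s^*)}h(\{a\})\le k^2f(s^2).$$

Finally, $k^2\le(4k+2)(4k)\le 1/\alpha_k$. ■

### 7.2 Proof of Theorem 2

**Proof.** *Lower bound.* Let $U$ be the utility returned by GBM. Let $\emptyset=S_0\subset\dots\subset S_\ell$ be the successive values of $S$, and put $A=E[S_\ell]$, so that $h(A)\le U$. If $h(a\mid A)=0$ for all $a\in E(s^*)$, then (1) gives $f(s^*)\le U$. Otherwise, choose $b\in E(s^*)$ to maximize $h(b\mid A)/C(b)$, and let $\rho>0$ be this maximum.

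Let $m$ be the number of items in $s^*$. Each of them lies on at most $m$ edges of $E(s^*)$: its self-cycle and at most one edge for each other item. Thus $\sum_{a\in E(s^*)}C(a)\le m\Delta$, and (1) gives

$$f(s^*)\le U+m\rho\Delta. \tag{3}$$

Since $\rho>0$, we have $V(b)\not\subseteq S_\ell$. The loop has stopped, so $C(S_\ell\cup V(b))>\Delta$. Let $t$ be the first index with $C(S_t\cup V(b))>\Delta$. For each $i<t$, the edge $b$ is a candidate at $S_i$. Its additional cost is at most $C(b)$, and its gain is

$$F(S_i\cup V(b))-F(S_i)\ge h(b\mid E[S_i])\ge h(b\mid A)=\rho\,C(b).$$

Each of the first $t$ greedy steps therefore gains at least $\rho$ per unit of cost, so

$$U\ge F(S_t)\ge\rho\,C(S_t)\ge\rho\,(\Delta-C(b)). \tag{4}$$

We use (4) twice. First, $b$ is affordable, so $U\ge h(\{b\})\ge h(b\mid A)=\rho\,C(b)$. Adding this to (4) gives $\rho\Delta\le2U$. Second, $s^*$ has at least $m-2$ items outside $V(b)$, so $\Delta-C(b)\ge(m-2)c_{min}$. With (4), this gives $(m-2)\rho\le U/c_{min}$. Substituting both bounds into (3),

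$$f(s^*)\le U+2\rho\Delta+(m-2)\rho\Delta\le\Big(5+\frac{\Delta}{c_{min}}\Big)U\le(k+6)\,U.$$

*Upper bound.* Give every item cost 1 and set $\Delta=k$. Take items $v_1,\dots,v_k$ with an edge $(v_i,v_j)$ of weight 1 for all $i<j$. On new items, add $\lfloor k/2\rfloor$ pairwise disjoint edges of weight $1+\varepsilon$. Let $h$ be the total weight.

As long as no $v_i$ has been selected, a heavy edge offers $(1+\varepsilon)/2$ per unit of cost and a light edge offers $1/2$. The loop therefore takes all the heavy edges. At most one unit of budget then remains, so no candidate is left. The sequence $s^2$ consists of one heavy edge. Hence GBM returns utility at most $(1+\varepsilon)k/2$, whereas $f(s^*)\ge f((v_1,\dots,v_k))=k(k-1)/2$. ■

### 7.3 Proof of Theorem 3

**Proof.** Let $Q$ be the item set of $s^2$ and $q=|Q|\le\min\{k,2\}$. Then $C(Q)\le\Delta$, and $F(Q)\ge f(s^*)/k^2$ by Theorem 1. If $q=0$, the initial archive already contains $Q$, so assume $q\ge1$.

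The empty set is the only set of cost zero, so it belongs to $P$ after every iteration. We wait for it to be mutated into $Q$, an event that Chen et al. also use in the last step of their proof. Whatever the history, an iteration does this with probability at least

$$\frac{1}{P_{max}}\cdot\frac{1}{n^q}\Big(1-\frac1n\Big)^{n-q}\ge\frac{1}{en^2P_{max}}.$$

The expected waiting time is thus at most $en^2P_{max}$.

A set is rejected or removed only in favor of one that weakly dominates it, and weak domination is transitive. Once $Q$ has been generated, $P$ therefore always contains a set $X$ with $C(X)\le C(Q)\le\Delta$ and $F(X)\ge F(Q)$. Line 5 then returns a feasible sequence of utility at least $f(s^*)/k^2$. ■

### 7.4 Proof of Theorem 4

**Proof.** Only the mutation probability in Section 7.3 changes. The empty sequence becomes a sequence with item set $Q$ if $r=q$, all $q$ operations are insertions, and the inserted items form $Q$. This has probability

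$$\frac{1}{e\,q!}\cdot\frac{1}{2^q}\cdot\binom{n}{q}^{-1}\ge\frac{1}{2^q\,en^2}.$$

For $q\in\{1,2\}$ we have $2^q=2q\le2\min\{k,2\}$. The expected waiting time is therefore at most $2\min\{k,2\}\,en^2P_{max}$. ■
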